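# The logarithmic cost of exchangeable coefficients in tensor-product spline priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditionally Gaussian spline prior of De Jonge and Van Zanten gives the contraction rate $(n/\log n)^{-r/(d+2r)}$ for $r$-smooth functions of $d$ variables. We show that no prior on tensor-product splines of the same fixed order does better over $C^r$-balls, if it does not depend on $n$ and its B-spline coefficients are exchangeable given the knots. The laws of the knots and coefficients are otherwise arbitrary. The loss is $L^2$ in white noise and in regression with uniform random design, and Kullback–Leibler in density estimation and classification. In white noise we also find the best constant among such priors with $m$ equal subintervals per axis, $m$ random, at generic functions whose approximation error is asymptotic to a multiple of $m^{-r}$. Standard Gaussian coefficients can attain this constant if and only if $r\le d$.

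**AMS 2000 subject classifications:** Primary 62G20; secondary 62C10, 60G09.

**Keywords and phrases:** Exchangeability, tensor-product splines, posterior contraction, lower bound, sharp constant.

## 1. Introduction

A simple prior on a function of $d$ variables is obtained by drawing a set of knots and then drawing all B-spline coefficients from one distribution. De Jonge and Van Zanten [6] studied this construction for splines of a fixed order $q$, a random number of equally spaced knots and standard Gaussian coefficients. For every smoothness level $r\in\{1,\dots,q\}$ they obtained the posterior contraction rate
$$\varepsilon_n=(n/\log n)^{-r/(d+2r)},\tag{1.1}$$
which is minimax except for the logarithm. They suggested that the unbounded support of the coefficients may be partly responsible for this factor. The same factor appears for other coefficient distributions in Shen and Ghosal [16], who leave open whether it can be removed, and for random knots in Belitser and Serra [2].

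Lower bounds with logarithmic factors are known for particular priors. Castillo, Kerkyacharian and Picard [4] give one for a Gaussian prior with random bandwidth. Closest to our work are the papers of Rousseau and Szabó [13, 14] on sieve priors, in which the selected dimension $J$ balances the squared bias against $J(\log n)/n$. Their arguments use regularity of the prior density of the coefficients. They do not cover a coefficient distribution that is discrete, that changes freely with the knots, or that has a nonparametric prior of its own.

It is also known that the logarithm is not forced by the Bayesian approach. For known smoothness it is absent if the number of knots is a suitable function of $n$ [9]. Adaptive priors without it were given by Huang [10], Ghosal, Lember and Van der Vaart [8] and Gao and Zhou [7]. These constructions depend on $n$, or leave the class of priors considered here.

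We show that for priors not depending on $n$ the logarithm is a consequence of symmetry alone. If the $J$ coefficients are exchangeable, then even a prior that knows their values must put them in the right order, at a cost of order $J\log J$.

Our first result, Theorem 4.1, says that (1.1) cannot be improved by any such prior, with arbitrary random tensor-product knots. It is stated for Kullback–Leibler loss, which is squared $L^2$-loss up to a constant in the Gaussian models. Under the usual prior mass condition it also holds for Hellinger loss.

Secondly, Theorem 4.3 gives the best constant, in white noise with equally spaced knots and at generic functions with an exact approximation order $r$. It applies to the posterior and, for priors with a second moment, to the risk of the posterior mean averaged over sample sizes. If $r\le d$, the prior of [6] with a geometric-type law for the number of cells is optimal. If $r>d$, its error can be reduced by the factor $(d/r)^{r/(d+2r)}$ and by no more.

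Section 2 collects facts about splines. Section 3 bounds small ball probabilities of exchangeable splines, and Section 4 contains the statistical results.

## 2. Preliminaries on splines

We fix $d\ge1$ and $q\ge2$. Functions are defined on $[0,1]^d$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. The constant $C$ may change from line to line.

### 2.1. Arbitrary knots

A finite set of knots in each coordinate divides the cube into rectangular cells. Let $B_1,\dots,B_J$ be the tensor-product B-splines of order $q$, with $q$-fold knots at $0$ and $1$. They are nonnegative and sum to one. Each support consists of at most $q^d$ cells, and each cell lies in exactly $q^d$ supports. Let $R_j$ be a largest cell in the support of $B_j$, and $v_j$ its volume. It follows that
$$1\le\sum_jv_j\le q^d.\tag{2.1}$$

**Lemma 2.1.** *If $s=\sum_l\theta_lB_l$ and $|s-y|\le\delta$ on at least half of $R_j$, then $|\theta_j-y|\le C\delta$, where $C$ depends only on $q$ and $d$.*

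*Proof.* By the partition of unity we may take $y=0$. Rescale $R_j$ to a unit cube, so that the support of $B_j$ has sides at most $q$. On $R_j$ the spline is a polynomial of bounded degree. By compactness, such a polynomial that is bounded by $\delta$ on half of the cube has all derivatives at the centre bounded by $C\delta$. The de Boor–Fix formula ([5], Chapter IX), applied in each coordinate, writes $\theta_j$ as a combination of these derivatives. Its weights are fixed polynomials in the differences between the centre and the knots of $B_j$, and hence are bounded. □

### 2.2. Equally spaced knots

Let $\mathcal S_m$ be the spline space with knots $i/m$ in each coordinate, so that $J=(m+q-1)^d$. There are linear functionals $\lambda_j=\lambda_j^m$ on $L^2$ with $\lambda_jB_l=\delta_{jl}$, such that $|\lambda_jf|$ is at most $C\sqrt J$ times the $L^2$-norm of $f$ on the support of $B_j$ ([15], Theorems 4.41 and 12.5). Together with the partition of unity this gives
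$$\sum_j(\lambda_jf)^2\le CJ\|f\|^2,\qquad\Big\|\sum_j\theta_jB_j\Big\|^2\le\frac CJ\sum_j\theta_j^2.\tag{2.2}$$
The linear function $x\mapsto a\cdot x$ has coefficients $a\cdot\xi_j$, where the Greville points $\xi_j$ form a product grid with spacings at least $1/(qm)$.

Let $P_m$ be the orthogonal projection onto $\mathcal S_m$. We say that $w$ has *approximation order* $(r,\beta)$, with $0<r\le q$, if
$$m^r\|w-P_mw\|\to\beta\in(0,\infty).$$
In that case $w$ belongs to no $\mathcal S_m$, because $\mathcal S_m\subset\mathcal S_{km}$ for all $k$. The next lemma provides examples.

**Lemma 2.2.** *(i) If $w\in C^q$, then $m^{2q}\|w-P_mw\|^2\to\frac{|b_{2q}|}{(2q)!}\sum_l\|\partial_l^qw\|^2$, where $b_{2q}$ is the Bernoulli number.*

*(ii) If $0<r<q$, $r-1/2$ is not an integer and $u\in C^q$, then $x_1^{r-1/2}+u$ has approximation order $(r,\beta)$ for some $\beta$.*

*Proof.* For $d=1$, part (i) is due to Barrow and Smith [1]. In general let $E_l$ be the identity minus the spline projection in the $l$th variable. These projections commute, so
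$$0\le\sum_l\|E_lw\|^2-\|w-P_mw\|^2\le\sum_{k<l}\|E_kE_lw\|^2.$$
Here $\|E_kE_lw\|\le Cm^{-q}\|E_l\partial_k^qw\|=o(m^{-q})$. The univariate result and dominated convergence apply to each $\|E_lw\|^2$.

In (ii) we may take $u=0$ and $d=1$. Then $m^r\|w-P_mw\|$ is the distance in $L^2[0,m]$ from $x^{r-1/2}$ to the splines with integer knots, which is positive and nondecreasing in $m$. It is bounded, since the local approximation $\sum_j(\lambda_jf)B_j$ has squared error $O(k^{2r-1-2q})$ on the $k$th interval. □

### 2.3. Generic functions

Ordering the coefficients is cheaper if many of them coincide. For the sharp constant we must exclude this. Put $g(x)=x_1-1/2$. We call $w\in L^2$ *generic* if $\langle w,g\rangle\ne0$ and, for every $\eta>0$, the following holds for all large $m$:

$(G_\eta)$ There is a set $I$ of at least $(1-\eta)J$ indices such that each closed interval of length $m^{-d}$ contains $\lambda_j^mw$ for at most $m^\eta$ indices $j\in I$.

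The name refers to prevalence [11]. A Borel subset of $C^\infty([0,1]^d)$ is prevalent if some compactly supported probability measure gives mass one to all its translates. Prevalent sets are dense and are stable under countable intersections. The complement of a proper closed affine subspace is prevalent.

**Lemma 2.3.** *For every $w\in L^2$, the set of $u\in C^\infty$ for which $w+u$ is generic is prevalent.*

*Proof.* We count pairs under random linear perturbations, as in Kaufman's proof of the projection theorem [12]. Fix $\eta\in(0,1)$ and an integer $k\ge6/\eta$. Choose $N\ge4k/\eta$ disjoint closed cubes $Q_i$ of equal size and total volume at least $1-\eta/4$. Let $\psi_i$ be smooth, equal to one on $Q_i$ and to zero on the other cubes. Put
$$U(x)=\sum_i\psi_i(x)\,A_i\cdot x,$$
with $A_i$ independent and uniform on $[0,1]^d$. It suffices to show that for every $w\in L^2$, almost surely, $w+U$ satisfies $(G_\eta)$ for all large $m$.

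Let $I_i$ index the B-splines supported in $Q_i$. For $j\in I_i$ we have $t_j:=\lambda_j(w+U)=\lambda_jw+A_i\cdot\xi_j$. Call $j,l\in I_i$ partners if $|t_j-t_l|\le m^{-d}$. For $j\ne l$ this has probability at most $2m^{-d}/|\xi_j-\xi_l|_\infty$. Summing over the grid shows that the expected number of ordered pairs of partners in $I_i$ is at most $Cm^d\log m$.

Call $Q_i$ bad if this number exceeds $m^{d+\eta/2}$. These events are independent, with probabilities at most $m^{-\eta/3}$ for large $m$. The probability of $k$ or more bad cubes is thus at most $2^Nm^{-2}$. By Borel–Cantelli there are eventually fewer than $k$.

From each remaining $I_i$ delete the indices with more than $m^\eta/N$ partners. This removes at most $N^2m^{d-\eta/2}=o(J)$ indices. At least $(1-\eta/2-o(1))J$ indices are left, and they satisfy $(G_\eta)$. □

In particular, a prevalent set of smooth functions is generic and has an approximation order with $r=q$.

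## 3. Exchangeable random splines

An *exchangeable spline* is a random function $W=\sum_j\theta_jB_j$ whose knots have any distribution and whose coefficients are exchangeable given the knots. This includes coefficients that are i.i.d. given the knots and any hyper-parameters. We say that $W$ has *equally spaced knots* if its knots are those of $\mathcal S_M$ for a random integer $M$.

Our main tool rests on the classical comparison of sampling with and without replacement.

**Lemma 3.1.** *Let $\theta_1,\dots,\theta_J$ be exchangeable, and let $b_j\ge0$ be measurable functions with $\sum_jb_j(y)\le D$ for all $y$. Then*
$$\mathbb E\prod_j(1+b_j(\theta_j))\le e^{eD}.$$

*Proof.* By conditioning we may assume that $\theta$ is a uniform permutation of fixed numbers $y_1,\dots,y_J$. Put $\bar b_j=J^{-1}\sum_ib_j(y_i)$. For a set $S$ of $k$ indices,
$$\mathbb E\prod_{j\in S}b_j(\theta_j)\le\frac{J^k}{J(J-1)\cdots(J-k+1)}\prod_{j\in S}\bar b_j\le\prod_{j\in S}e\bar b_j,$$
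because the denominator is at least $(J!)^{k/J}\ge(J/e)^k$. Summing over $S$ gives the bound $\prod_j(1+e\bar b_j)\le e^{eD}$. □

### 3.1. Small ball probabilities for arbitrary knots

We bound the probability of a neighbourhood in measure, modulo constants. This will cover all our statistical settings at once.

**Theorem 3.2.** *Let $L\ge1$, $\tau=1/(4Lq^d)$ and $0<\varepsilon\le h$. Suppose that*

*(a) $|w_0(x)-w_0(x')|\le L|x-x'|_\infty$ for all $x,x'$;*

*(b) $\operatorname{vol}\{|w_0-y|\le h\}\le Lh$ for all $y$;*

*(c) on every axis-parallel segment of length $h$, and for every polynomial $p$ of degree less than $q$, we have $|w_0-p|>\varepsilon$ on at least a fraction $1/L$ of the segment.*

*If $h\le h_0(q,d,L)$, then every exchangeable spline satisfies*
$$\mathbb P\big(\operatorname{vol}\{|W-w_0-z|>\varepsilon\}\le\tau\text{ for some }z\in\mathbb R\big)\le\exp\big(-\tfrac15h^{-d}\log(1/h)\big).$$

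*Proof.* Condition on the knots. Let $t_j$ be the value of $w_0$ at the centre of $R_j$. Let $I$ be the set of $j$ for which all sides of $R_j$ are shorter than $h$.

Suppose the event occurs with a certain $z$. Call $j$ good if $|W-w_0-z|>\varepsilon$ on less than a fraction $1/(2L)$ of $R_j$. Each cell equals $R_j$ for at most $q^d$ indices, so by (2.1)
$$\sum_{j\text{ good}}v_j\ge1-2Lq^d\tau=\tfrac12.$$
Every good $j$ belongs to $I$. Otherwise disjoint segments of length $h$ would cover at least half of each line across $R_j$ in some direction, and (c) would contradict goodness. By (a) and Lemma 2.1, every good $j$ therefore satisfies $|\theta_j-t_j-z|\le C_1h$.

For $i\in I$ define
$$S_i=\sum_{j\in I\setminus\{i\}}v_j1\{|\theta_j-t_j-\theta_i+t_i|\le2C_1h\},$$
which does not involve $z$. If $i$ is good, then $S_i\ge1/2-h^d\ge1/4$. The probability of the event is thus at most $2\sum_{i\in I}v_i\mathbb P(S_i\ge1/4)$.

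By (a) and (b), for every $y$,
$$\sum_{j\in I}v_j1\{|y-t_j|\le2C_1h\}\le q^d\operatorname{vol}\{|w_0-y|\le(2C_1+L)h\}\le C_2h.$$
Put $u=h^{-d}\log(1/h)$. Since $v_j\le h^d$ for $j\in I$, convexity gives $e^{uv_j}-1\le v_jh^{-d-1}$. Given $\theta_i$ the other coefficients are exchangeable, so Lemma 3.1 yields $\mathbb Ee^{uS_i}\le\exp(eC_2h^{-d})$. By Markov's inequality and (2.1), the probability in the theorem is at most $2q^d\exp(eC_2h^{-d}-u/4)$. □

### 3.2. Small ball probabilities for equally spaced knots

**Lemma 3.3.** *Let $W\in\mathcal S_m$ have exchangeable coefficients.*

*(i) If $w_0$ is generic, $\gamma>0$ and $m\ge m_0(w_0,\gamma)$, then for all $\varepsilon>0$*
$$\mathbb P(\|W-w_0\|\le\varepsilon)\le\big(m^\gamma(m^{-d}+\varepsilon)\big)^J.$$

*(ii) For all $u,L>0$,*
$$\mathbb P(|\langle W,g\rangle|\ge u,\ \|W\|\le L)\le2\exp\big(-u^2J/(CL^2)\big).$$

*Proof.* (i) Put $p=m^{-d}+\varepsilon$ and $t_j=\lambda_jw_0$. Choose $\eta<1/2$ with $2\eta(1+d)<\gamma$ and take $I$ from $(G_\eta)$. If $\|W-w_0\|\le\varepsilon$, then $\sum(\theta_j-t_j)^2\le CJp^2$ by (2.2). For large $m$, at least $(1-2\eta)J$ indices $j\in I$ then satisfy $|\theta_j-t_j|\le m^\eta p$.

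By $(G_\eta)$, any $y$ is within distance $m^\eta p$ of $t_j$ for at most $3Jm^{2\eta}p$ indices $j\in I$. Apply Lemma 3.1 with
$$b_j(y)=(m^{2\eta}p)^{-1}1\{j\in I,\ |y-t_j|\le m^\eta p\}.$$
This bounds the probability by $e^{3eJ}(m^{2\eta}p)^{(1-2\eta)J}$. The claim follows since $p^{-2\eta}\le m^{2\eta d}$.

(ii) The reflection $x_1\mapsto1-x_1$ exchanges the B-splines in pairs $j,j'$ and changes the sign of $g$. Hence
$$\langle W,g\rangle=\sum_{\text{pairs}}\langle B_j,g\rangle(\theta_j-\theta_{j'}),\qquad|\langle B_j,g\rangle|\le C/J.$$
Swapping the coefficients of each pair independently with probability $1/2$ preserves the law of $\theta$ and the value of $\sum\theta_j^2$. It gives the terms independent symmetric signs. Since $\|W\|\le L$ implies $\sum\theta_j^2\le CJL^2$, Hoeffding's inequality proves the claim. □

Let $G_m\in\mathcal S_m$ have independent standard Gaussian coefficients. The prior of [6] is the law of $G_M$, with $M$ independent of the $G_m$. For $0<\delta\le1$, $f\in L^2$ and $s\in\mathcal S_m$ with $\|s\|\le L$, we have
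$$\mathbb P(\|G_m-f\|\le\delta)\le(C\delta)^J,\qquad\mathbb P(\|G_m-s\|\le\delta)\ge(\delta/C_L)^J.\tag{3.1}$$
Both follow from (2.2). The first event confines the coefficients to a Euclidean ball of radius $C\delta\sqrt J$. The second occurs if each coefficient is within $\delta$ of that of $s$, and the squared coefficients of $s$ sum to at most $CJL^2$.

We compare $G_M$ with a spline $W^*$ whose coefficient distribution is random. Let $\mathbb P(M=m)\propto e^{-m^d}$, let $\alpha$ be uniform on $[1,q]$, and put $V=\sum_{i\ge0}2^{-i\alpha}G_{2^i}$, with all ingredients independent. According to a fair coin, let $\mu$ be either $N(0,1)$ or the empirical distribution of the coefficients of $P_MV$. Given all this, draw the coefficients of $W^*\in\mathcal S_M$ independently from $\mu$. By (2.2), $\mathbb E\|W^*\|^2<\infty$.

For $w_0$ of approximation order $(r,\beta)$ and $k>0$, define
$$\varphi(\varepsilon)=-\log\mathbb P(\|W-w_0\|\le\varepsilon),\qquad\varphi_k(\varepsilon)=k\,m_\varepsilon^d\log m_\varepsilon,\qquad m_\varepsilon=(\beta/\varepsilon)^{1/r}.$$

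**Theorem 3.4.** *Let $w_0$ be generic, with approximation order $(r,\beta)$. As $\varepsilon\to0$:*

*(i) $\varphi\ge(1-o(1))\varphi_{r\wedge d}$ for every exchangeable spline with equally spaced knots;*

*(ii) $\varphi\ge(1-o(1))\varphi_r$ for $W=G_M$, and $\varphi\sim\varphi_r$ if*
$$-\log\mathbb P(M=m)=o(m^d\log m);\tag{3.2}$$

*(iii) $\varphi\sim\varphi_{r\wedge d}$ for $W=W^*$.*

*Proof.* The ball meets $\mathcal S_m$ only if $m\ge(1-o(1))m_\varepsilon$. If also $m\le m_\varepsilon\log^2m_\varepsilon$, then $m^{-d}+\varepsilon\le Cm_\varepsilon^{-(r\wedge d)}$, and we apply Lemma 3.3(i) with $\gamma$ arbitrarily small. For larger $m$, Lemma 3.3(ii) with $u=|\langle w_0,g\rangle|/2$ and $L=\|w_0\|+1$ gives the bound $2e^{-m^d/C}$. This proves (i). The lower bound in (ii) follows from the first inequality in (3.1).

For the upper bounds fix $\lambda>1$ and put $m=\lceil\lambda m_\varepsilon\rceil$. For some $\delta>0$ and all small $\varepsilon$, it suffices that $M=m$ and $\|W-P_mw_0\|\le\delta\varepsilon$. Using (3.1) and letting $\lambda\downarrow1$ proves (ii), and also (iii) for $r\le d$.

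Now let $r>d$. We claim that for large integers $l$
$$\mathbb P(\|V-w_0\|\le C2^{-lr})\ge\exp(-C2^{ld}).\tag{3.3}$$
Write $w_0=\sum f_i$, where $f_0=P_1w_0$ and $f_i=(P_{2^i}-P_{2^{i-1}})w_0\in\mathcal S_{2^i}$. Then $\|f_i\|\le C2^{-ir}$. The event $|\alpha-r|\le1/l$ has probability at least $1/(Cl)$. Given such an $\alpha$, (3.1) shows that for $i\le l$
$$\mathbb P\big(\|2^{-i\alpha}G_{2^i}-f_i\|\le2^{-lr}2^{i-l}\big)\ge\exp\big(-C2^{id}(1+l-i)\big).$$
By Markov's inequality, the sum of the terms of $V$ with $i>l$ has norm at most $C2^{-lr}$ with probability at least $1/2$. Multiplying these probabilities gives (3.3).

Thus $\|P_mV-P_mw_0\|\le\delta\varepsilon$ with probability at least $e^{-C_\delta m^d}$. Given $V$ and $M=m$, we have $W^*=P_mV$ with probability at least $J^{-J}/2$. Since $J\log J\sim d\,m^d\log m$, part (iii) follows. □

## 4. Posterior contraction results

### 4.1. The logarithmic factor

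We observe a sample $X^n$ of size $n$ from $P_{w_0}$, where $P_w$ is one of the following:

- white noise of unit level with drift $w$;
- Gaussian regression with regression function $w$ and known variance;
- classification with a logistic or probit link applied to $w$;
- the distribution with density $e^w/\int e^w$.

Covariates are uniformly distributed. Let $K(w_0,w)$ be the Kullback–Leibler divergence $\int\log(dP_{w_0}/dP_w)\,dP_{w_0}$, and $d_H$ the Hellinger distance, so that $d_H^2\le K$. In the first two settings $K$ is a multiple of $\|w-w_0\|^2$. We write $\mathbb E_0$ for expectation under $w_0$.

**Theorem 4.1.** *Let $r\in\{1,\dots,q\}$ and $\eta\in(0,1)$. Let $\mathcal F$ be a ball around zero in $C^r$, and $\varepsilon_n$ as in (1.1).*

*(i) There is a $c>0$ such that, if $\Pi$ is the law of any exchangeable spline, then*
$$\inf_{w_0\in\mathcal F}\mathbb E_0\Pi\big(K(w_0,w)\le c^2\varepsilon_n^2\mid X^n\big)<\eta$$
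*for infinitely many $n$. For $r=q$, one may replace $\mathcal F$ by the single function $w_*(x)=\sum_l(1+x_l)^q$.*

*(ii) Let $\Pi_n$ be laws of exchangeable splines such that $\Pi_n(\|w-w_0\|_\infty\le A\varepsilon_n)\ge e^{-An\varepsilon_n^2}$ for some $A$, all large $n$ and all $w_0\in\mathcal F$. Then for some $c>0$ and all large $n$,*
$$\inf_{w_0\in\mathcal F}\mathbb E_0\Pi_n\big(d_H(w_0,w)\le c\varepsilon_n\mid X^n\big)<\eta.$$

The priors in Theorem 4.2 of [6] have $-\log\mathbb P(M=m)$ of the order $m^d\log^tm$. For $t\le1$ they satisfy the hypothesis of (ii), by the proof given there.

Part (ii) follows the usual route from small ball bounds to posterior lower bounds, cf. Castillo [3]. Part (i) assumes no lower bound on the prior mass. Instead we use the elementary fact that, for a prior not depending on $n$, contraction itself implies such a bound.

For any measurable $U$ and $n\delta^2\ge1$ we have
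$$\mathbb E_0\Pi(U\mid X^n)\le\frac\eta2+e^{4n\delta^2/\eta}\frac{\Pi(U)}{\Pi(K\le\delta^2)},\tag{4.1}$$
provided the denominator is positive. Indeed, let $Z$ be the likelihood ratio with respect to $w_0$, averaged over $\Pi(\cdot\mid K\le\delta^2)$. Jensen's inequality gives $\mathbb E_0(-\log Z)\le n\delta^2$, and $\mathbb E_0(\log Z)_+\le\mathbb E_0Z=1$. So $\mathbb E_0(\log Z)_-\le2n\delta^2$, and $Z\ge e^{-4n\delta^2/\eta}$ except with probability $\eta/2$. The numerator in Bayes' formula has mean $\Pi(U)$, which gives (4.1).

**Lemma 4.2.** *Let $r,c>0$ and $U_n=\{w:K(w_0,w)\le c^2\varepsilon_n^2\}$. Suppose that $\mathbb E_0\Pi(U_n\mid X^n)\ge\eta$ for all $n\ge n_0$, where $n_0\ge3$ and $c^2n_0\varepsilon_{n_0}^2\ge1$. Then $\Pi(U_{n_0})>0$ and*
$$\Pi(U_n)\ge\Pi(U_{n_0})\exp(-Cc^2n\varepsilon_n^2/\eta),\qquad n\ge n_0,$$
*where $C$ depends only on $d$ and $r$.*

*Proof.* Positive posterior mass requires positive prior mass. Apply (4.1) at sample size $2n$, with $U=U_{2n}$ and $\delta=c\varepsilon_n$. This gives
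$$\Pi(U_{2n})\ge\exp(-10c^2n\varepsilon_n^2/\eta)\,\Pi(U_n).$$
Iterate along $n=2^in_0$, where $n\varepsilon_n^2$ grows geometrically. Intermediate $n$ are covered because $U_n$ decreases. □

*Proof of Theorem 4.1.* For a small fixed $a\in(0,1)$, the functions
$$w_h(x)=ax_1+ah^r\sum_l\sin(2\pi qx_l/h),\qquad0<h<1,$$
belong to $\mathcal F$. They satisfy (a) and (b) of Theorem 3.2 with $L$ independent of $h$, where for (b) we use $|w_h-ax_1|\le adh$.

To verify (c), take the $q$th difference with step $h/(2q)$ along the segment. It annihilates polynomials of degree less than $q$ and multiplies the sine by $(-2)^q$. On two thirds of the first half of the segment the sine exceeds $1/2$ in absolute value. For each such starting point, $|w_h-p|>ah^r/2$ at one of the $q+1$ points involved. So (c) holds with $\varepsilon=ah^r/2$ and $L\ge3(q+1)$.

The function $w_*$ is Lipschitz and has $\partial_1w_*\ge q$, which gives (a) and (b). A monic polynomial of degree $q$ is bounded by $\varepsilon$ on a set of length at most $2q\varepsilon^{1/q}$. This gives (c) with $\varepsilon=(h/(4q))^q$.

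In all four settings, for $w_0$ bounded and $\varepsilon,d_H\le1$, Chebyshev's inequality gives
$$\operatorname{vol}\{|w-w_0-z|>\varepsilon\}\le Cd_H^2(w_0,w)/\varepsilon^2.$$
Here $z=0$, except in density estimation, where $z$ is the difference of the log-normalizing constants. Choose $h=h_n$ so that $Cc^2\varepsilon_n^2/\varepsilon^2=\tau$, and take $w_0=w_{h_n}$ or $w_0=w_*$. Since $n\varepsilon_n^2=\varepsilon_n^{-d/r}\log n$, Theorem 3.2 shows that for large $n$, uniformly over exchangeable splines,
$$\Pi\big(d_H(w_0,w)\le c\varepsilon_n\big)\le\exp(-c_1c^{-d/r}n\varepsilon_n^2),\tag{4.2}$$
where $c_1>0$ does not depend on $c$.

For (ii), note that $K(w_0,w)\le C\|w-w_0\|_\infty^2$ when this norm is at most one, cf. [17]. Combine (4.2) with (4.1), for $\delta$ a multiple of $\varepsilon_n$ and $c$ small.

For (i), suppose that the infimum is at least $\eta$ for all $n\ge n_0$, with $n_0$ large. We first check that the sets $U^h=\{w:K(w_h,w)\le c^2\varepsilon_{n_0}^2\}$ have prior mass bounded away from zero as $h\to0$. If their mass tended to zero along a sequence, then $\Pi(U^h\mid X^{n_0})$ would tend to zero in probability under the marginal law of $X^{n_0}$. This law dominates $P_{ax_1}^{n_0}$, and $P_{w_h}^{n_0}\to P_{ax_1}^{n_0}$ in total variation. The expected posterior mass under $w_h$ would then tend to zero, contrary to assumption.

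Lemma 4.2 therefore bounds the left side of (4.2) from below by a constant times $\exp(-Cc^2n\varepsilon_n^2/\eta)$. For $w_0=w_*$ this is immediate. It contradicts (4.2) if $c^{2+d/r}<c_1\eta/C$. □

### 4.2. The best constant

We now consider white noise. The data up to time $t$ are summarized by $Y_t(f)=t\langle w_0,f\rangle+\zeta_t(f)$, where $\zeta$ is a cylindrical Brownian motion on $L^2$. For $w_0$ of approximation order $(r,\beta)$, put $\nu=d/(d+2r)$ and
$$\rho_n(k)=\beta^\nu\Big(\frac{k\nu}{r}\,\frac{\log n}{n}\Big)^{r/(d+2r)}.$$
If $\int\|w\|^2\,d\Pi<\infty$, let $\hat w_t$ be the posterior mean given $Y_t$, and define
$$\mathcal R_n=\frac\nu n\int_0^n\mathbb E_0\|\hat w_t-w_0\|^2\,dt.$$
With this normalization, a risk asymptotic to $\rho_t(k)^2$ gives $\mathcal R_n\sim\rho_n(k)^2$.

**Theorem 4.3.** *Let $w_0$ be generic, with approximation order $(r,\beta)$. Let $\Pi$ be the law of an exchangeable spline with equally spaced knots, not depending on $n$.*

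*(i) With $k=r\wedge d$ we have, for every $s<1$,*
$$\liminf_{n\to\infty}\mathbb E_0\Pi\big(\|w-w_0\|\le s\rho_n(k)\mid Y_n\big)=0.\tag{4.3}$$
*If $\Pi$ has a finite second moment, then also*
$$\liminf_{n\to\infty}\mathcal R_n/\rho_n(k)^2\ge1.\tag{4.4}$$

*(ii) The law of $W^*$ attains both bounds. With $k=r\wedge d$ and for every $\delta>0$,*
$$\mathbb E_0\Pi\Big(\Big|\frac{\|w-w_0\|}{\rho_n(k)}-1\Big|>\delta\ \Big|\ Y_n\Big)\to0,\qquad\frac{\mathcal R_n}{\rho_n(k)^2}\to1.\tag{4.5}$$

*(iii) The law of $G_M$ satisfies (4.3) and (4.4) with $k=r$, for any distribution of $M$. Under (3.2) it satisfies (4.5) with $k=r$.*

Neither $W^*$ nor $G_M$ depends on $w_0$ or $r$. For cubic splines and $r=4$, the error of the Gaussian prior under (3.2) exceeds the optimum by factors of about $1.85$, $1.32$ and $1.11$ in dimensions one, two and three. In dimension four and higher it is optimal.

Condition (3.2) covers the priors of [6] with $t<1$. For $t=1$ we have $\mathbb P(M=m)\le C\exp(-Dm^d\log m)$ with $D>0$, and (3.1) gives $\varphi\ge(1-o(1))\varphi_{r+D}$. The proof below then yields (4.3) and (4.4) with $k=r+D$. So the choice $t=1$, which gives the best upper bound in [6], has a strictly worse constant here.

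Some genericity assumption is needed. Let $d\ge2$ and $w_0=x_1^q$, so that the coefficients of $P_mw_0$ depend only on their first index. Draw $M$ as for $W^*$, and draw the coefficients independently from the empirical distribution of those of $P_Mw_0$. Given $M=m$, this reproduces $P_mw_0$ with probability at least $(m+q-1)^{-J}$. Hence $\varphi\le(1+o(1))\varphi_1$, and (4.10) and (4.11) below give $\mathcal R_n\le(1+o(1))\rho_n(1)^2$.

### 4.3. Proof of Theorem 4.3

By Theorem 3.4 it suffices to prove two implications for a given $k>0$. If $\varphi\ge(1-o(1))\varphi_k$, then (4.3) and (4.4) hold. If $\varphi\sim\varphi_k$, then (4.5) holds.

Write $\rho_n=\rho_n(k)$, $T_n=n\rho_n^2$ and $m_n=(n/\log n)^{1/(d+2r)}$. Then $\rho_n\asymp m_n^{-r}$ and $T_n\asymp m_n^d\log n$. We regard $\Pi$ as the joint law of $(M,W)$. The likelihood ratio and its prior average are
$$\Lambda_n(w)=\exp\big(\zeta_n(w-w_0)-\tfrac n2\|w-w_0\|^2\big),\qquad Z_n=\int\Lambda_n\,d\Pi.$$

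#### 4.3.1. Fine partitions are negligible

The squared norm of $\zeta_n/\sqrt n$ on the span of $\mathcal S_m$ and $w_0$ is chi-squared with $J+1$ degrees of freedom. By Gaussian concentration and a union bound, with probability tending to one,
$$|\zeta_n(w-w_0)|\le C\sqrt n\,(m\vee m_n)^{d/2}\|w-w_0\|\quad\text{for all }m\text{ and }w\in\mathcal S_m.\tag{4.6}$$
On this event $\Lambda_n(w)\le e^{-n\|w-w_0\|^2/4}$ whenever $n\|w-w_0\|^2\ge16C^2(m\vee m_n)^d$.

We show that for every $D>0$ there is an $A$ such that, with probability tending to one,
$$\int_{M>Am_n}\Lambda_n\,d\Pi\le e^{-DT_n}.\tag{4.7}$$
Since $\mathbb E_0\Lambda_n=1$, sets of prior mass $o(e^{-DT_n})$ can be discarded by Markov's inequality.

First let $m>Am_n$ and $m^d\le T_n\log n$. If $\|w-w_0\|>\rho_n\log n$, then $\Lambda_n\le\exp(-T_n\log^2n/4)$. By Lemma 3.3(i) with $\gamma=(r\wedge d)/4$, the other $w$ have conditional prior mass at most
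$$m_n^{-(r\wedge d)J/2}\le\exp(-A^dT_n/C).$$
This is small enough if $A$ is large.

Next let $L_m^2:=m^d/(T_n\log n)>1$, and put $u=|\langle w_0,g\rangle|/2$. We distinguish three cases.

- If $\|w-w_0\|>L_m$, then $\Lambda_n\le e^{-n/4}$, because $T_n\log n=o(n)$.
- The $w$ with $\|w-w_0\|\le L_m$ and $|\langle w,g\rangle|\ge u$ have conditional prior mass at most $2\exp(-T_n\log n/C)$, by Lemma 3.3(ii).
- If $|\langle w,g\rangle|<u$, consider the event $\Omega_n=\{|Y_n(g)/n-\langle w_0,g\rangle|\le u/2\}$. It does not depend on $m$ or $w$, and its probability under $w_0$ tends to one. Moreover $\mathbb E_0\Lambda_n(w)1_{\Omega_n}=\mathbb P_w(\Omega_n)\le e^{-n/C}$.

This proves (4.7).

#### 4.3.2. The marginal likelihood

For $0\le s<s'\le\infty$, let $Z_n(s,s')$ be the integral of $\Lambda_n$ over $\{s\rho_n\le\|w-w_0\|\le s'\rho_n\}$. Put
$$H_n(s,s')=\inf_{s\rho_n\le\rho\le s'\rho_n}\big(\tfrac n2\rho^2+\varphi(\rho)\big),\qquad H_n=H_n(0,\infty).$$
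For every $D>0$, with probability tending to one,
$$-\log Z_n(s,s')\ge\min\{H_n(s,s'),DT_n\}-o(T_n).\tag{4.8}$$
Indeed, by (4.6) and (4.7) we may restrict the integral to $M\le Am_n$ and $n\|w-w_0\|^2\le4DT_n$, with an error of at most $2e^{-DT_n}$. On this set $\zeta_n(w-w_0)=o(T_n)$ uniformly, since $m_n^d=o(T_n)$. Divide it into $O(T_n)$ shells on which $n\|w-w_0\|^2$ varies by at most one. A shell with outer radius $\rho$ contributes at most $\exp(-n\rho^2/2-\varphi(\rho)+o(T_n))$, which gives (4.8).

Conversely, Jensen's inequality for the prior conditioned on the ball of radius $\rho$ gives
$$-\log Z_n\le\varphi(\rho)+\tfrac n2\rho^2-\zeta_n(f)$$
for a deterministic $f$ with $\|f\|\le\rho$. Choosing $\rho$ nearly optimal, we obtain
$$-\log Z_n\le H_n+O_P\big(1+\sqrt{H_n}\big),\tag{4.9}$$
$$\mathbb E_0(-\log Z_n)\le H_n.\tag{4.10}$$

Finally, direct calculation shows that
$$\frac{n(s\rho_n)^2/2+\varphi_k(s\rho_n)}{T_n}\to F(s):=\frac{s^2}2+\frac rd\,s^{-d/r},$$
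locally uniformly in $s>0$. The function $F$ tends to infinity at $0$ and $\infty$, and has the unique minimum $F(1)=1/(2\nu)$. As $\varphi$ is nonnegative and nonincreasing, the assumption $\varphi\ge(1-o(1))\varphi_k$ implies
$$\liminf H_n(s,s')/T_n\ge\inf_{[s,s']}F.$$
If $\varphi\sim\varphi_k$, then in addition $H_n/T_n\to1/(2\nu)$.

#### 4.3.3. The posterior distribution

If $\varphi\sim\varphi_k$, then (4.8) and (4.9) show that $Z_n(0,1-\delta)$ and $Z_n(1+\delta,\infty)$ are $o_P(Z_n)$ for $0<\delta<1$. This is the first assertion of (4.5).

Now suppose that (4.3) fails for some $s\in(0,1)$. Lemma 4.2 gives $\varphi(s\rho_n)=O(T_n)$, so
$$\ell:=\limsup H_n/T_n\in[1/(2\nu),\infty).$$
We must have $H_n(0,s)\le H_n+o(T_n)$. Otherwise (4.8) with large $D$ and (4.9) would give (4.3). For $\lambda>1$ it follows that
$$H_{\lambda n}\le H_n(0,s)+\tfrac12(\lambda-1)s^2T_n\le H_n+\tfrac12(\lambda-1)s^2T_n+o(T_n).$$
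Since $H$ is nondecreasing in its real index and $T_{\lambda n}/T_n\to\lambda^\nu$, this gives
$$\ell(\lambda^\nu-1)\le\tfrac12(\lambda-1)s^2.$$
Letting $\lambda\downarrow1$ yields $\ell\le s^2/(2\nu)$, a contradiction.

#### 4.3.4. The posterior mean

We use the relation between relative entropy and mismatched estimation error, cf. Verdú [18]:
$$\mathbb E_0(-\log Z_n)=\frac12\int_0^n\mathbb E_0\|\hat w_t-w_0\|^2\,dt.\tag{4.11}$$
To verify it here, note that $d\Lambda_t(w)=\Lambda_t(w)\langle w-w_0,d\zeta_t\rangle$. By Doob's $L\log L$ inequality,
$$\mathbb E_0\sup_{t\le n}\Lambda_t(w)\le C(1+n\|w-w_0\|^2),$$
which is $\Pi$-integrable. Davis' inequality therefore allows us to interchange the stochastic integral and the integral over $\Pi$. We obtain $dZ_t=Z_t\langle\hat w_t-w_0,d\zeta_t\rangle$.

By Itô's formula, $-\log Z_t$ is a local martingale plus $\frac12\int_0^t\|\hat w_s-w_0\|^2ds$. It is also an integrable submartingale, by Jensen's inequality. Localization shows first that the right side of (4.11) is finite, and then that equality holds.

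Thus $\mathcal R_n/\rho_n^2=2\nu\,\mathbb E_0(-\log Z_n)/T_n$. By (4.8), with probability tending to one, $-\log Z_n\ge(1-o(1))T_n/(2\nu)$. Since $\mathbb E_0(\log Z_n)_+\le1$, this proves (4.4). If $\varphi\sim\varphi_k$, then (4.10) gives the matching upper bound, which completes the proof of (4.5). □
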